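# The Price of Frame-Based Priority Lists: A Tight Factor of 3/2 in Queuing Delay for Long Packets and Channel-Blind Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uplink cognitive radio system with heterogeneous secondary users (SUs) and an instantaneous interference limit is studied. Ewaisha and Tepedelenlioğlu schedule this system with one preemptive priority list per frame, obtained by sorting. We determine how much can be gained over this design when packets are long compared with a slot. The benchmark is any scheduler that chooses an SU before seeing the current fading, which includes every causal scheduler when the channels are static. For weighted queuing delay, which excludes a packet's own transmission time, the worst-case loss is exactly 2 for the sorted list and exactly 3/2 for the best frame-based policy. A list with the latter guarantee is found in polynomial time at every stable load. One extra bit of state per SU lowers the loss to exactly 4/3. When transmission time is included, the factors 2 and 4/3 remain exact, while the loss of the best frame-based policy lies between 1.369 and 3/2. If all packets are weighted equally, that loss is exactly 1.1699….

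## I. Introduction

An SU near a primary user (PU) must transmit at low power, so its packets occupy the channel for longer. The scheduler has to balance such slow SUs against fast ones. A priority list is attractive for this task because it needs to know only which buffers are nonempty. It is natural to ask how much delay this simplicity costs.

Li and Neely [2] control a nonpreemptive queue by choosing a list in each busy period with the $c\mu$ rule, which is optimal in their setting. With preemption, the optimal policy raises a packet's priority as its remaining work shrinks [3], [4]. Schedulers with few priority levels are studied in [7] and [8]. Reference [1] applies the frame-based method to a preemptive cognitive uplink with long packets. Its DOIC policy retains the $c\mu$ rule, and it is compared only with other frame-based policies.

The closest result to ours is due to Wierman, Harchol-Balter and Osogami [5]. They show that, in the M/G/1 queue, preemptive shortest job first (PSJF) has mean response time at most $3/2$ times that of shortest remaining processing time (SRPT). Scully, Grosof and Mitzenmacher [6, footnote 6] note that they know no tight example and report a ratio of about 1.125. These results weight all packets equally. Per-user guarantees need arbitrary weights, and then the sorted list no longer satisfies the $3/2$ bound.

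For long packets and channel-blind benchmarks, our contributions are: i) a list that is within $3/2$ of optimal in weighted queuing delay, with a matching lower bound for all frame-based policies; ii) the exact factor 2 for the sorted list, with an example showing that Theorem 1 of [1] does not hold as stated; iii) the exact factor $4/3$ for rules that also know whether a packet has started; iv) the exact factor $1.1699\ldots$ for equally weighted packets, which also sharpens the bound of [5] for job-size distributions with finite support.

Section II gives the model and Section III the problem. Section IV presents the policies and their guarantees. Section V constructs the worst-case systems, and Section VI concludes. We write $x^+=\max(x,0)$, and $j\succ i$ when SU $j$ has higher priority than SU $i$.

## II. System Model

### A. Channel and Interference Model

There are $N$ SUs and time is slotted. As under DOIC, a scheduled SU uses the largest permitted power, $\min(I_{\rm inst}/g_i^{(t)},P_{\max})$, where $g_i^{(t)}$ is its gain to the PU. The resulting rates are independent across SUs and i.i.d. across slots. They lie in $[0,R_{\max}]$ and have means $\bar R_i>0$. The channels are *static* if the rates are constant.

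### B. Queuing Model

Packets of $L$ bits arrive at the beginnings of slots, in independent Bernoulli streams of rates $\lambda_i$. Each SU serves its packets in order of arrival. Put
$$\delta=R_{\max}/L .$$
The standing assumption $L\gg R_{\max}$ of [1] says that $\delta$ is small. We assume $\delta\le1/12$, and the constants in $O(\delta)$ and $O(\sqrt\delta)$ are absolute.

Let $s_i$ be the number of served slots that a packet of SU $i$ needs. Define
$$m_i=\mathbb E[s_i],\qquad \rho_i=\lambda_im_i,\qquad b_i=\rho_im_i,$$
and assume $\sum_i\rho_i<1$. Let $Q_i(t)$ count the packets of SU $i$ that are present but not served in slot $t$. The *queuing delay* and the *total delay* are
$$D_i=\limsup_{T\to\infty}\frac1{\lambda_iT}\sum_{t\le T}\mathbb E[Q_i(t)],\qquad W_i=m_i+D_i .$$
In steady state these are the usual packet averages, by Little's law. Reference [2] measures $D_i$, while [1] measures $W_i$.

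### C. Transmission Process

In each slot at most one SU transmits, sending bits of its head-of-line packet. A policy is *blind* if its choice does not use the current slot's channel gains. It may use all arrivals so far, the remaining bits of every packet, all past gains and independent randomness. Schedulers that exploit the current fading are outside our comparison.

## III. Problem Statement

### A. Frame-Based Policies and Rank Rules

A frame is an idle period together with the next busy period. A *frame-based policy* chooses a preemptive-resume priority list at the start of each frame.

**Definition 1.** A *rank rule* gives rank $\alpha_i(n)$ to a packet of SU $i$ that has been served for $n$ slots, and serves the head-of-line packet of highest rank. Ranks are nondecreasing in $n$, and different SUs never share a rank. It is a *one-bit rule* if $\alpha_i(n)$ is constant for $n\ge1$.

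Lists are the rank rules with constant ranks. The law of the frame length is the same under all rank rules. Hence, by renewal-reward, choosing rules frame by frame yields convex combinations of their delay vectors.

### B. Problem Statement

Given weights $\omega_i>0$, we compare the costs $\sum_i\omega_iD_i$ and $\sum_i\omega_iW_i$ of these simple policies with those of arbitrary blind policies. The objective of [1] has $\omega_i=1$. Its per-frame problem has $\omega_i=\lambda_iY_i$, where $Y_i$ is a virtual queue.

The $c\mu$ index of SU $i$ is $\theta_i=\omega_i/\rho_i$. The *sorted list* orders the SUs by decreasing index. We call a factor *tight* if it is approached by systems with static channels and arbitrarily small $\delta$.

## IV. Proposed Scheduling Policies and Their Limits

### A. Evaluating the Delay

For a list $\pi$, define
$$\sigma_j=\sum_{l\succ j}\rho_l,\qquad w_j=\frac1{1-\sigma_j-\rho_j}-\frac1{1-\sigma_j}.$$
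The sum of $w_j$ over a consecutive block does not depend on the order inside the block. Write $w_j^*$ for the values under the sorted list.

For a rank rule, let $\pi$ be the order of the initial ranks. Let $\tau_{ij}$ be the number of served slots in which a packet of SU $i$ has rank at least $\alpha_j(0)$.

**Lemma 1.** *Put*
$$J=\sum_{i,j}b_iw_jF_{ij},\qquad F_{ij}=2\theta_i(1-\phi_{ij})+\theta_j\phi_{ij}^2. \tag{1}$$

*(a) A one-bit rule has $2\sum_i\omega_iD_i=(1+O(\delta))J$, where $\phi_{ij}=1$ if $\alpha_i(1)\ge\alpha_j(0)$ and $\phi_{ij}=0$ otherwise.*

*(b) Consider rank rules on static channels, with fixed loads, weights and $\pi$. If $\delta\to0$ and $\tau_{ij}/m_i\to\phi_{ij}$, then $2\sum_i\omega_iD_i/J\to1$.*

*Proof.* See Appendix A. ∎

For a list, $F_{ij}=2\theta_i$ if $j\succ i$ and $F_{ij}=\theta_j$ otherwise. We denote the resulting value by $J(\pi)$. Next, define
$$J^*=\sum_{i,j}b_iw_j^*\,h(\theta_i,\theta_j),\qquad h(t,\theta)=\begin{cases}\theta,&\theta\le t,\\ 2t-t^2/\theta,&\theta>t.\end{cases} \tag{2}$$

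**Lemma 2.** *Every blind policy has $2\sum_i\omega_iD_i\ge(1-\sqrt{3\delta})^3J^*$.*

*Proof.* See Appendix B. ∎

These lemmas adapt two known tools to the slotted fading model: the tagged-job method [9], [10] and the work-integral method used in [4], [6]. They reduce our problem to comparing (1) with (2).

### B. A List with the Best Possible Guarantee

The proposed list groups SUs of similar index into bands and reorders each band greedily. Shifted geometric bands are a standard device (see, e.g., [11]). The difficulty is that reordering changes the $w_j$ nonlinearly, and we control this with a potential.

Let $\mathcal S$ be a subset of one band. Place it in sorted order directly below all higher bands, and let $w_j^{\mathcal S}$ be the resulting values, with sum $\bar w$. Let $e_j$ be the value that $w_j$ takes if $j$ is moved to the bottom of $\mathcal S$. Define
$$f(t,\theta)=t+\frac\theta2+\Big(\theta-\frac{3t}2\Big)^+,\qquad \Phi(\mathcal S)=\sum_{i,j\in\mathcal S}b_iw_j^{\mathcal S}f(\theta_i,\theta_j),$$
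$$C_j(\mathcal S)=2b_j\theta_j(\bar w-e_j)+\theta_je_j\sum_{i\in\mathcal S}b_i .$$
When $j$ is last in $\mathcal S$, the quantity $C_j(\mathcal S)$ is the sum of the terms of $J(\pi)$ that pair $j$ with a member of $\mathcal S$.

**Banded List Policy:**

1. For an offset $\xi\in[0,1)$, group the SUs into bands by the value of $\lfloor2\ln\theta_i+\xi\rfloor$. Bands with larger indices get higher priority.
2. Fill each band from the bottom. If $\mathcal S$ is the set of its unplaced SUs, place next an SU $j$ that minimizes $C_j(\mathcal S)+\Phi(\mathcal S\setminus j)$.
3. Do this for each of the at most $N+1$ partitions that arise as $\xi$ varies, and keep the list with the smallest $J(\pi)$.

The number of arithmetic operations is polynomial in $N$.

**Theorem 1.** *The banded list satisfies $J(\pi)\le\frac32J^*$. Consequently, there is a factor $\kappa=\frac32+O(\sqrt\delta)$ such that, for every blind policy with finite queuing delays $D_i'$:*

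*(a) the banded list has $\sum_i\omega_iD_i\le\kappa\sum_i\omega_iD_i'$;*

*(b) some frame-based policy has $D_i\le\kappa D_i'$ for all SUs simultaneously.*

*The same inequalities hold for total delays.*

*Proof.* See Appendix C. ∎

The factor does not depend on the number of SUs, the load or the fading distributions. The next theorem shows that no choice of lists can improve it for queuing delay.

**Theorem 2.** *For $\sum_iD_i$, the factor $3/2$ is tight for the class of all frame-based policies. For $\sum_iW_i$, there are static systems with arbitrarily small $\delta$ in which every frame-based policy costs at least $1.369$ times as much as some rank rule.*

*Proof.* See Sections V-A and V-C. ∎

### C. The Sorted List

**Theorem 3.** *The sorted list is within a factor $2+O(\sqrt\delta)$ of every blind policy, in both weighted queuing delay and weighted total delay. The factor is tight in both, even with unit weights and another list as the benchmark.*

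*Moreover, for every $\eta>0$ there is a static system, with delay constraints that every list meets strictly, in which DOIC has $\sum_iW_i$ above $2-\eta$ times that of a fixed list for all sufficiently large values of its parameter $V$.*

*Proof.* In the sorted list, $F_{ij}=h(\theta_i,\theta_j)$ if $j\preceq i$, and $F_{ij}=2\theta_i\le2h(\theta_i,\theta_j)$ if $j\succ i$. Lemmas 1 and 2 give the upper bound. For the rest, see Section V-B and Appendix D. ∎

Theorem 1 of [1] asserts that DOIC is within $O(1/V)$ of the best frame-based policy, so it cannot hold in general. Its proof assumes that the $c\mu$ rule finds the best preemptive list. This fails for deterministic service times.

### D. A Low-Complexity One-Bit Rule

The *doubling rule* gives a packet of SU $i$ rank $\theta_i$ before its first served slot and rank $2\theta_i$ afterwards. Ties are removed by an arbitrarily small perturbation. This is a preemption-threshold rule of the kind used in real-time systems [12].

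**Theorem 4.** *The doubling rule is within a factor $\frac43+O(\sqrt\delta)$ of every blind policy, in both weighted queuing delay and weighted total delay. With unit weights, the factor is tight in both for the class of all one-bit rules, even if the rule changes from frame to frame.*

*Proof.* Here $w_j=w_j^*$ and $F_{ij}=\min(2\theta_i,\theta_j)$. Put $x=\theta_j/\theta_i$. The ratio $F_{ij}/h(\theta_i,\theta_j)$ equals $1$ for $x\le1$, equals $x^2/(2x-1)$ on $[1,2]$, and equals $2x/(2x-1)$ for $x\ge2$. Its maximum is $4/3$, so Lemmas 1 and 2 give the upper bound. Tightness is shown in Section V-B. ∎

### E. Equally Weighted Packets

**Theorem 5.** *Let $\omega_i=\lambda_i$ and*
$$\kappa_0=1+\max_{H>1}\frac{H\ln H-H+1}{H^2-1}=1.1699\ldots$$
*The sorted list is within a factor $\kappa_0+O(\sqrt\delta)$ of every blind policy in $\sum_i\lambda_iW_i$. This is tight for the class of all frame-based policies.*

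*Also, over stable M/G/1 queues with finitely many job sizes, the supremum of the ratio of mean response times of PSJF and SRPT is $\kappa_0$. Here PSJF serves equal sizes in order of arrival.*

*Proof.* See Appendix E. ∎

## V. Worst-Case Systems

All systems in this section have static channels with $m_i=L/\bar R_i$ an integer, and all $m_i\to\infty$. The weights are $\omega_i=1$, so $\theta_i=1/\rho_i$. By Section III-A, a lower bound for every single list or rule also holds for frame-by-frame choices.

### A. Identical Users

Take $N$ identical SUs with total load $\rho\to0$. Then $w_j=(1+O(\rho))\rho/N$. In every list, $N(N-1)/2$ of the $N^2$ entries $F_{ij}$ equal $2\theta$, and the rest equal $\theta$. Under the one-bit rule that never preempts, all entries equal $\theta$. The ratio of queuing delays therefore tends to $\frac32-\frac1{2N}$. Now let $N\to\infty$.

### B. One Slow User

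Take $n$ identical fast SUs, each of load $\rho/n$, and one slow SU of load $c\rho/n$, where $c>1$. The fast index is then $c$ times the slow index.

Let the slow service time $m$ grow much faster than the fast one. After division by $m$, only the slow SU's row of (1) survives. Then let $n\to\infty$. The slow SU's $w_j$ vanishes, and those of the fast SUs sum to $\Lambda=\rho/(1-\rho)$. Also, $\sum_iW_i/m-\sum_iD_i/m\to1$.

The sorted list puts the slow SU last, giving $\sum_iD_i/m\to\Lambda$. Putting it first gives $c\Lambda/2$. As $c\downarrow1$ and $\rho\uparrow1$, the ratio tends to 2 for both delays.

Now take $c=2$. For slow $i$ and fast $j$, every one-bit rule has $F_{ij}=2\theta_i$, so it gives $\Lambda$. Raising the slow packet from the bottom to the top halfway through its service gives $\phi_{ij}=\frac12$ and $F_{ij}=\frac32\theta_i$, hence $3\Lambda/4$. As $\rho\uparrow1$, the ratio tends to $4/3$ for both delays.

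### C. Many Slow Users

Let $t=7/13$ and let $\varepsilon$ be a small positive rational. The slow SUs have service time $m$, individual load $\eta/t$ and total load $3\varepsilon/4$. The fast SUs have individual load $\eta$ and total load $1-7\varepsilon/4$. We first let $m$ grow much faster than the fast service time, then let $\eta\to0$, and finally let $\varepsilon\to0$.

Lay any list along $u\in[1,1/\varepsilon]$, starting from its bottom, so that SU $j$ occupies an interval of length $\rho_j/\varepsilon$. Then $\varepsilon w_j$ is the integral of $u^{-2}$ over that interval. Let $z(u)$ be the length occupied by slow SUs above $u$. This function is nonincreasing, with $z(1)=\frac34$ and $z(u)\ge\frac74-u$.

The index at position $u$ is $(1+(1-t)z'(u))/\eta$. By (1), up to an error that vanishes uniformly over lists, $2\eta\sum_iW_i/m$ equals
$$\int_1^\infty\Big[-\frac{2tz'}u+\frac{(1+(1-t)z')z}{u^2}\Big]du=\frac1{13}\Big[\frac{141}{16}+\int_1^\infty\Big(\frac{6z^2}{u^3}-\frac z{u^2}\Big)du\Big],$$
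where we integrated by parts. Call the right side $I[z]$, and put $z_0(u)=\max(\frac74-u,\frac14)$. By convexity,
$$13\big(I[z]-I[z_0]\big)\ge\int_1^\infty\frac{12z_0-u}{u^3}\,(z-z_0)\,du .$$
On $[1,\frac32]$, both factors are nonnegative. On $[\frac32,\infty)$, the first factor is $(3-u)/u^3$, whose integral is zero. That part therefore equals $\int_{3/2}^\infty(3-u)u^{-3}(z(u)-z(3))\,du$, which is nonnegative. Thus every list has
$$I[z]\ge I[z_0]=\frac{25/4+7\ln(3/2)}{13}.$$

For comparison, start from the sorted list. Raise a slow packet above the other slow SUs after its first slot, and above the fast SUs for the last fraction $t$ of its service. For slow $i$, this gives $\eta F_{ij}=t$ when $j$ is slow and $\eta F_{ij}=2t-t^2$ when $j$ is fast. By Lemma 1(b), the normalized cost tends to
$$\frac34\Big[\frac37t+\frac47(2t-t^2)\Big]=\frac{345}{676}.$$
The ratio of the two costs is $1.3698\ldots$, which completes the proof of Theorem 2.

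## VI. Conclusion

We have compared the frame-based design of [1] with all blind schedulers for long packets. The worst-case losses in weighted queuing delay are 2 for sorting, $3/2$ for the best lists and $4/3$ with one extra bit per SU. For weighted total delay, we have not determined the exact loss of the best lists, which lies between 1.369 and $3/2$.

## Appendix A: Proof of Lemma 1

We first bound the service moments. Let $x_i(\ell)$ be the mean number of served slots needed for $\ell$ bits. It is nondecreasing, and Wald's identity gives
$$\ell/\bar R_i\le x_i(\ell)\le(\ell+R_{\max})/\bar R_i. \tag{3}$$
In particular, $m_i\ge L/\bar R_i\ge1/\delta$.

Let $R_1,R_2,\dots$ be the rates in a packet's served slots, and put $\ell_n=L-R_1-\dots-R_n$. Then
$$\tfrac12\mathbb E[s_i(s_i+1)]=\mathbb E\sum_{n=0}^{s_i-1}x_i(\ell_n)\le\frac1{\bar R_i^2}\,\mathbb E\sum_{n=0}^{s_i-1}R_{n+1}(\ell_n+R_{\max})\le\frac{(L+2R_{\max})^2}{2\bar R_i^2}.$$
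The last step bounds each summand by $\int_{\ell_{n+1}}^{\ell_n}(z+2R_{\max})\,dz$. Together with Jensen's inequality, this gives
$$(1-\delta)b_i\le\lambda_i\mathbb E[s_i(s_i-1)]\le\lambda_i\mathbb E[s_i^2]\le(1+2\delta)^2b_i. \tag{4}$$

Fix $i$ and consider the work, in served slots, of the packets with rank at least $\alpha_i(0)$. Let $Z$ be this work after a slot's arrivals, and $B$ its value at the end of the slot. The arriving work $A$ has mean $\sigma_i+\rho_i$ and is independent of the previous $B$. Moreover,
$$B=Z-\mathbf 1(Z>0)+P,$$
where $P$ is the remaining work of a packet whose rank has just crossed the threshold. Such a crossing requires $Z=0$.

Frames have finite moments of all orders. Equating first and second moments in steady state gives
$$\mathbb E[B]=\frac{M_i}{2(1-\sigma_i-\rho_i)},\qquad M_i=\mathbb E[A(A-1)]+\sum_{j\prec i}\lambda_j\mathbb E[\tau_{ji}(\tau_{ji}+1)]. \tag{5}$$

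A new packet of SU $i$ waits for the work $B$ and for higher-ranked arrivals. Its first served slot therefore ends after $(\mathbb E[B]+1)/(1-\sigma_i)$ slots on average. After $n$ served slots, it is delayed only by new arrivals with $\alpha_j(0)>\alpha_i(n)$. Its next served slot thus takes $1+\sum_{j:\alpha_j(0)>\alpha_i(n)}w_j$ slots on average. Summing these times and subtracting $m_i$ gives
$$2\omega_iD_i=\theta_iw_iM_i+2\theta_i\rho_i\sum_{j\succ i}w_j\big(m_i-\mathbb E[\tau_{ij}]\big). \tag{6}$$

The cross terms in $\mathbb E[A(A-1)]$ total at most $\sum_{j\succeq i}\rho_j$. Hence (4) gives $\mathbb E[A(A-1)]=(1+O(\delta))\sum_{j\succeq i}b_j$.

For a one-bit rule and $j\succ i$, the variable $\tau_{ij}$ is $0$ or $s_i-1$, according to $\phi_{ij}$. It follows that $M_i=(1+O(\delta))\sum_jb_j\phi_{ji}^2$. Replacing $\mathbb E[\tau_{ij}]$ by $\phi_{ij}m_i$ changes (6) by at most $2\theta_iw_i\sigma_i=O(\delta)\theta_iw_iM_i$. Summing over $i$ proves (a).

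For (b), substitute $\tau_{ij}=(\phi_{ij}+o(1))m_i$ into (5) and (6). The total error is $o(\sum_ib_i)$, while $J\ge\sum_ib_iw_i\theta_i$. ∎

## Appendix B: Proof of Lemma 2

Assume that all $D_i$ are finite. Since the policy is blind, we may give each packet on arrival a hidden i.i.d. sequence of rates, to be used in its successive served slots.

Fix $y>0$. Call a packet of SU $i$ with $\ell$ bits left *relevant* if $x_i(\ell)\le m_i\theta_i/y$. Once relevant, it stays relevant. Let $\tau_i$ be the number of its served slots in which it is relevant. This number depends only on its hidden sequence. Put $\sigma=\sum_{\theta_i\ge y}\rho_i$ and $v=1/(1-\sigma)$.

Let $Z_t$ be the relevant work after the arrivals of slot $t$. Let $Z_t^0$ be the work in an auxiliary non-idling queue fed only by the SUs with $\theta_i\ge y$, whose packets are relevant on arrival. Call slot $t$ *free* if $Z_t^0=0$.

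Suppose that packet $k$ of one of the other SUs becomes relevant at the end of slot $t_k$, with work $\tau^{(k)}$. Let $n_k(t)$ count the free slots strictly between $t_k$ and $t$. Then
$$Z_t\ge Z_t^0+\sum_{k:t_k<t}\big(\tau^{(k)}-n_k(t)\big)^+. \tag{7}$$
This follows by induction. Both sides receive the same new work. Service removes at most one unit from the left side, and at least one unit from the right side whenever it is positive.

Emptying the auxiliary queue at $t_k$ can only increase $n_k(t)$. After that change, the gaps between free slots have mean $v$ and are independent of the past. So the $k$th term of (7), summed over the next $K$ slots, has conditional mean at least $\psi_K(\tau^{(k)})$, for bounded functions $\psi_K(\tau)\uparrow v\tau(\tau+1)/2$.

The expected backlog at time $T$ is $o(T)$. Indeed, finiteness of the $D_i$ gives a slot in $[(1-\epsilon)T,T]$ with mean backlog $O(1/\epsilon)$, for any fixed $\epsilon>0$. Thus all but $o(T)$ of the arrivals are counted. Letting $T\to\infty$ and then $K\to\infty$, and applying (5) to the auxiliary queue, we obtain
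$$\liminf_T\frac1T\sum_{t\le T}\mathbb E[Z_t]\ge\sigma+\frac v2\sum_{\theta_i\ge y}\lambda_i\mathbb E[\tau_i(\tau_i-1)]+\frac v2\sum_{\theta_i<y}\lambda_i\mathbb E[\tau_i(\tau_i+1)].$$
During its own served slots, a packet contributes at most $\tau_i(\tau_i+1)/2$ to $\sum_tZ_t$. The relevant work of the unserved packets therefore has lower time average at least
$$\frac{v-1}2\sum_i\lambda_i\mathbb E[\tau_i(\tau_i-1)].$$

Given the observed history and the current decision, a packet's remaining work has mean $x=x_i(\ell)$. Also,
$$\int_0^\infty x\,\mathbf 1(x\le m_i\theta_i/y)\,dy=\omega_i/\lambda_i .$$
Integrating over $y$ and using Fatou's lemma gives
$$2\sum_i\omega_iD_i\ge\sum_i\int_0^\infty(v(y)-1)\,\lambda_i\mathbb E[\tau_i(\tau_i-1)]\,dy. \tag{8}$$

Put $k_i(y)=\min(1,\theta_i/y)$. A slot removes at most $R_{\max}$ bits, so (3) gives $\mathbb E[\tau_i]\ge m_i(k_i-2\delta)$. By Jensen's inequality and $1\le\delta m_i$,
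$$\lambda_i\mathbb E[\tau_i(\tau_i-1)]\ge b_i\big((k_i-3\delta)^+\big)^2 .$$
With $\epsilon=\sqrt{3\delta}$, the right side is at least $(1-\epsilon)^2b_ik_i^2$ for $y\le\theta_i/\epsilon$. The range $y>\theta_i/\epsilon$ carries a fraction $\epsilon/2$ of $\int k_i^2$. Since $v$ is nonincreasing, it carries at most that fraction of $\int(v-1)k_i^2$.

Finally, $v(y)-1=\sum_{\theta_j\ge y}w_j^*$ and $\int_0^\theta k_i^2\,dy=h(\theta_i,\theta)$. Substituting into (8) proves the lemma. ∎

## Appendix C: Proof of Theorem 1

**Lemma 3.** *If the indices in a nonempty set $\mathcal S$ differ by a factor of at most $5/3$, then some $j\in\mathcal S$ satisfies $C_j(\mathcal S)+\Phi(\mathcal S\setminus j)\le\Phi(\mathcal S)$.*

*Proof.* We treat the $b_i$ as arbitrary positive numbers. Scale the indices into $[1,\frac53]$. Measure loads in units of the capacity left unused by $\mathcal S$ and the higher bands. Each scaling multiplies $C_j$ and $\Phi$ by a common factor.

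Lay $\mathcal S$ along $[1,U]$ by increasing index, with SU $j$ on an interval $I_j$ of length $\rho_j$. Let $\theta(u)$ be the index at $u$. Then
$$w_j^{\mathcal S}=\int_{I_j}\frac{du}{u^2},\qquad\bar w=1-\frac1U,\qquad e_j=\frac{\rho_j}{1+\rho_j}.$$
Put $v(y)=1/(1+\sum_{l\in\mathcal S:\theta_l<y}\rho_l)$. For $t\in[1,\frac53]$, define
$$a(t)=\int_1^U\frac{2t-f(t,\theta(u))}{u^2}\,du,\qquad q(t,\theta)=t-\theta+\int_0^\theta v(y)^2\,\partial_yf(t,y)\,dy .$$
Since $f(t,\theta)\le2t$ for $\theta\le5t/3$, we have $a(t)\ge0$.

*Step 1: removing one SU.* We have
$$\sum_lw_l^{\mathcal S}f(t,\theta_l)=t\bar w+\int_0^\infty\Big(v(y)-\frac1U\Big)\partial_yf(t,y)\,dy .$$
Removing $j$ lowers $\bar w$ by $e_j$. For $y>\theta_j$, the bracket is unchanged. For $y\le\theta_j$, it falls by $\rho_jv^2/(1+\rho_jv)\ge e_jv^2$. The sum therefore falls by at least $e_j(q(t,\theta_j)+\theta_j)$.

The row of $j$ itself in $\Phi(\mathcal S)$ equals $b_j(2\theta_j\bar w-a(\theta_j))$. With $G_j=\sum_{i\in\mathcal S}b_iq(\theta_i,\theta_j)$, we get
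$$\Phi(\mathcal S)-\Phi(\mathcal S\setminus j)-C_j\ge e_jG_j+b_j\Big[e_j\big(\theta_j-q(\theta_j,\theta_j)\big)-a(\theta_j)\Big].$$

Now $q(t,t)=\frac12\int_0^tv^2\,dy$. Also, $2t-f(t,\theta)\le\frac t2+\frac12(t-\theta)^+$, which gives $a(t)\le\frac t2+\frac12\int_0^t(1-v)\,dy$. Since $v^2\le v$, it follows that $t-q(t,t)\ge a(t)$. Using $e_j=(1-e_j)\rho_j$, we conclude that
$$\Phi(\mathcal S)-\Phi(\mathcal S\setminus j)-C_j\ge(1-e_j)\big[\rho_jG_j-b_ja(\theta_j)\big]. \tag{9}$$

*Step 2: averaging over candidates.* Let $Y=\min(U,\frac83)$. Multiply the bracket in (9) by $|I_j\cap[1,Y]|/\rho_j\in[0,1]$ and sum over $j$. As $a\ge0$, the result is at least
$$\sum_ib_i\Big[\int_1^Yq(\theta_i,\theta(u))\,du-a(\theta_i)\Big]. \tag{10}$$
It suffices to show that each bracket in (10) is nonnegative.

In $q$, use $\partial_yf\ge\frac12$ and the identity
$$\int_0^{\theta(u)}v(y)^2dy=\int_1^\infty\theta(\min(u,u'))\,\frac{2\,du'}{u'^3}.$$
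In $a$, use $2t-f\le t-\frac\theta2$ on $[1,Y]$ and $2t-f\le\frac52t-\frac32\theta$ on $[Y,U]$. The bracket with $\theta_i=t$ is then at least
$$\Gamma=\int_1^Y\Big[t-\theta(u)+\int_1^\infty\frac{\theta(\min(u,u'))}{u'^3}du'-\frac{t-\theta(u)/2}{u^2}\Big]du-\int_Y^U\frac{5t-3\theta(u)}{2u^2}\,du .$$

*Step 3: showing $\Gamma\ge0$.* The coefficient of $t$ is $(Y-1)^2/Y-\frac52(1/Y-1/U)$. It is nonnegative, because either $U=Y$ or $(Y-1)^2=\frac{25}9$. We may therefore take $t=1$.

The functional $\Gamma$ is affine in $\theta(\cdot)$. A nondecreasing step function with values in $[1,\frac53]$ is a convex combination of functions that equal $1$ below some $X\in[1,U]$ and $\frac53$ above it. So it is enough to check these functions.

If $X\ge Y$, then $\Gamma\ge(Y-1)^2/(2Y)-(1/Y-1/U)\ge0$, for the same reason as before.

If $X<Y$, the last integral vanishes. The first integrand is $\frac12(1-u^{-2})$ below $X$ and $\frac16(2X^{-2}-1-u^{-2})$ above $X$. With $d=Y-X$, integration gives
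$$6X^2\Gamma=3X(X-1)^2-(X+1)(X-1)d+d^2/Y .$$
For $X\le2$, we have $(X+1)^2\le\frac92X\le12X/Y$, so this quadratic form in $(X-1,d)$ is nonnegative. For $X>2$, we have $d<X-1$, so the first term exceeds the second. ∎

*Proof of Theorem 1.* Indices in a band differ by a factor below $\sqrt e<\frac53$. By Lemma 3 and telescoping, the terms of $J(\pi)$ inside a band total at most that band's potential.

Let $T_j$ be the upper edge of the band of $j$. Since the sum of $w_j$ over a band equals that of $w_j^*$, the list for offset $\xi$ satisfies
$$J(\pi_\xi)\le\sum_{i,j}b_iw_j^*\hat F_{ij},\qquad \hat F_{ij}=\begin{cases}2\theta_i,&j\text{ in a higher band than }i,\\ f(\theta_i,\theta_j),&j\text{ in the same band},\\ T_j,&j\text{ in a lower band}.\end{cases}$$

Take $\xi$ uniform. We claim that $\mathbb E[\hat F_{ij}]\le\frac32h(\theta_i,\theta_j)$. Normalize $\theta_i=1$ and $\theta_j=x$. The two SUs share a band with probability $(1-2|\ln x|)^+$, and $\ln(T_j/x)$ is uniform on $(0,\frac12]$. There are four cases.

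1. If $x\ge\frac32$, then $\hat F_{ij}\le2\le\frac32(2-1/x)$.

2. If $1\le x\le\frac32$, the mean is $2-(1-2\ln x)(1-x/2)$. The claim is equivalent to
$$1-2\ln x-\frac{3-2x}{x(2-x)}\ge0 .$$
The left side vanishes at $x=1$, and its derivative is $2(x-1)^2(3-x)/(x^2(2-x)^2)\ge0$.

3. If $e^{-1/2}\le x\le1$, the mean is $(1+2\ln x)(1+x/2)+2(1-x)$. It is at most $\frac32x$ because
$$\ln x\le\frac{2(x-1)}{x+1}\le\frac{3(x-1)}{x+2}.$$

4. If $x<e^{-1/2}$, the mean is $2(\sqrt e-1)x<\frac32x$.

Thus some offset gives $J(\pi_\xi)\le\frac32J^*$. Lemmas 1 and 2 now prove (a).

If (b) failed, the convex hull of the lists' delay vectors would be disjoint from $\{\mathbf D:\mathbf D\le\kappa\mathbf D'\}$. A nonnegative weight vector would strictly separate the two sets. A small perturbation makes its entries positive, contradicting (a).

The statements for total delay follow by adding $m_i$. ∎

## Appendix D: The Behavior of DOIC

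In frame $k$, DOIC sorts the SUs of Section V-B by decreasing $Y_i(k)/m_i$. It sets $r_i(k)=d_i$ if $\lambda_iY_i(k)>V$, and $r_i(k)=0$ otherwise. It then updates
$$Y_i(k+1)=\Big(Y_i(k)+\sum_p\big(W_i^{(p)}-r_i(k)\big)\Big)^+,$$
where $W_i^{(p)}$ is the delay of the $p$th packet of SU $i$ in the frame.

Choose each constraint $d_i$ larger than the total delay of SU $i$ under every list. There are then constants $\epsilon,C>0$, independent of $V$, with the following properties. The sum in the update has conditional mean at least $\epsilon$ when $Y_i\le V/\lambda_i$, and at most $-\epsilon$ otherwise. Its conditional second moment is at most $C$.

Taking the positive part cannot increase the distance to $V/\lambda_i$. Hence the drift of $(Y_i-V/\lambda_i)^2$ is at most $C-2\epsilon|Y_i-V/\lambda_i|$, and
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\big|Y_i(k)-V/\lambda_i\big|\le\frac C{2\epsilon}.$$
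The sorting keys thus stay within a bounded mean distance of $V/\rho_i$. By Markov's inequality, the slow SU is last in all but a fraction $O(1/V)$ of the frames. The order of the identical fast SUs does not affect the sum of delays. As $V\to\infty$, that sum therefore tends to its value under the sorted list. ∎

## Appendix E: Proof of Theorem 5

Here $\theta_i=1/m_i$. Let $\pi$ be the sorted list, let $\rho=\sum_i\rho_i$, and put $r_{ij}=\min(m_i,m_j)/\max(m_i,m_j)$. Equations (1) and (2) give
$$J(\pi)-J^*=\sum_i\rho_i\sum_{j\succ i}w_jr_{ij}, \tag{11}$$
$$J^*+2\rho=\sum_i\rho_i\Big[2+\sum_{j\succ i}w_j(2-r_{ij})+\sum_{j\preceq i}w_jr_{ij}\Big]. \tag{12}$$

Cut the list independently between each pair of neighbors $i,j$, with probability $1-r_{ij}$. Any two SUs $i,j$ then lie in the same block with probability $r_{ij}$. Both (11) and (12) are affine in the $r_{ij}$, so it suffices to compare them when $r_{ij}$ is the indicator of a common block.

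Suppose that the unused capacity falls from $u$ to $u/H$ across a block. Its rows contribute exactly $(u-u/H)(1/u+H/u)=H-1/H$ to (12). They contribute at most
$$\int_{u/H}^u\Big(\frac1x-\frac1u\Big)dx=\ln H-1+\frac1H$$
to (11). Hence $J(\pi)+2\rho\le\kappa_0(J^*+2\rho)$, and Lemmas 1 and 2 give the upper bound.

For tightness, take $N$ identical SUs with total load $1-1/H$, at the maximizing $H\approx4.27$. All lists have the same cost, and the rule that never preempts has $J=J^*$. There is a single block, and the integral bound becomes an equality as $N\to\infty$.

Finally, consider Poisson arrivals with distinct job sizes $m_i$. The classical formulas (see [9], [10]) give the following mean response times for size $m_i$:
$$\text{PSJF:}\quad\frac{\sum_{j\succeq i}\lambda_jm_j^2}{2(1-\sigma_i)(1-\sigma_i-\rho_i)}+\frac{m_i}{1-\sigma_i},$$
$$\text{SRPT:}\quad\frac{\sum_j\lambda_j\min(m_i,m_j)^2}{2(1-\sigma_i)(1-\sigma_i-\rho_i)}+\int_0^{m_i}\frac{dx}{1-\sum_{m_j<x}\rho_j}.$$
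Multiplying by $2\lambda_i$ and summing gives exactly $J(\pi)+2\rho$ and $J^*+2\rho$, respectively. The ratio is therefore at most $\kappa_0$. The example above, with distinct but nearly equal sizes, approaches this value. ∎
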